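# Tight Dimension-Free Pass Bounds for Smallest Intersecting and Enclosing Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many passes over a stream of convex objects in $\mathbb R^d$ are needed to approximate their smallest intersecting ball within a factor $1+\varepsilon$. Let $R\ge12$ bound the ratio of the input diameter to the optimal radius, and let $\varepsilon\le1/20$. Among bounds that depend only on $R$ and $\varepsilon$, the answer is $\Theta(R/\varepsilon)$ for polytopes and ellipsoids and $\Theta(\sqrt{R/\varepsilon})$ for balls. For points, where the problem is the smallest enclosing ball, it is $\Theta(1/\sqrt\varepsilon)$. For fixed $R$ and $\varepsilon$, randomized algorithms below these thresholds need $2^{\Omega(d)}$ bits on sufficiently long streams, whereas a deterministic algorithm above them needs $O(d)$ words. With an extra factor $O(\log^3(R/\varepsilon))$ in the passes, the memory is also polynomial in $R/\varepsilon$. The algorithms use nearest-point queries, and local computation is not charged.

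**Keywords:** Smallest intersecting ball, smallest enclosing ball, streaming, lower bound

## 1 Introduction

Let $\Omega_1,\dots,\Omega_n\subset\mathbb R^d$ be nonempty compact convex objects whose union has diameter $D$. The *smallest intersecting ball* (SIB) problem asks for a minimizer of
$$f(x)=\max_i\operatorname{dist}(x,\Omega_i).$$
We write $r^*$ for the minimum, and assume that $r^*>0$ and that a bound $R\ge D/r^*$ is given. When the objects are points, this is the *smallest enclosing ball* (SEB) problem, and $R=2$ is always valid.

Zheng and Tan [16, 17] compute a $(1+\varepsilon)$-approximate SIB in $O(R^2\varepsilon^{-2}\log n)$ rounds of a zero-sum game. Each round sweeps through the input. The data attached to an object can be recomputed from that object and the earlier centers, so the method is in effect a multi-pass streaming algorithm with small memory. They expect SIB to be harder than SEB, and they name streaming as one of the settings where SEB is better understood. We determine how far the number of sweeps can be reduced as a function of $R$ and $\varepsilon$, and confirm their expectation for this measure.

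For SEB, one pass suffices for a constant factor, but a factor below $(1+\sqrt2)/2$ needs memory superpolynomial in $d$ [1, 7]; see also [6, 18]. Son and Afshani [15] obtain a constant factor in one pass for the SIB of disjoint balls. With $p$ passes, exact linear programming in the plane needs memory $n^{\Omega(1/p)}$, up to factors polynomial in $p$ [4]. Constructions in fixed dimension cannot force more than logarithmically many passes in terms of the accuracy, because cutting-plane methods achieve that. We know of no earlier lower bound on passes for SIB or SEB that is polynomial in $R$ or $1/\varepsilon$.

In this work we prove such lower bounds for arbitrary randomized algorithms (Theorem 1), and we match them (Theorem 4). Table 1 collects the results. In particular, the SIB of polytopes needs $\Omega(1/\varepsilon)$ passes already for $R=12$, while their SEB, which is the SEB of their vertices, needs only $O(1/\sqrt\varepsilon)$.

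**Table 1.** Pass bounds that are independent of $n$ and $d$

| Input Objects | Previous Work | Lower Bound | Upper Bound |
|---|---|---|---|
| Convex Polytopes | $O(R^2/\varepsilon^2)$ † | $\Omega(R/\varepsilon)$ | $O(R/\varepsilon)$ |
| Ellipsoids | $O(R^2/\varepsilon^2)$ † | $\Omega(R/\varepsilon)$ | $O(R/\varepsilon)$ |
| Euclidean Balls | $O(R^2/\varepsilon^2)$ † | $\Omega(\sqrt{R/\varepsilon})$ | $O(\sqrt{R/\varepsilon})$ |
| Points (SEB) | $O(1/\varepsilon)$ [5] | $\Omega(1/\sqrt\varepsilon)$ | $O(1/\sqrt\varepsilon)$ |

*Note: For fixed $R$ and $\varepsilon$, the lower bounds apply to memory $2^{o(d)}$ and the upper bounds use $O(d)$ words. Memory $d\cdot\mathrm{poly}(R/\varepsilon)$ costs a further factor $O(\log^3(R/\varepsilon))$ in passes. † The subgradient method for general convex objects, with one pass per step.*

The hard streams have exponentially many objects in the number of passes. The lower bounds therefore do not exclude a better dependence on $R/\varepsilon$ in pass bounds that also grow with $\log n$ or $d$.

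## 2 SIB and SEB as Pointer-Jumping Games

A *$p$-pass algorithm* reads the objects $p$ times in the same order. It has free access to the current object and unlimited local computation. Only the memory that it carries from one object to the next is charged, so the encoding of the objects does not matter. We use $\oplus$ for the concatenation of vectors and $B(x,r)$ for a closed ball.

**Theorem 1.** *Let $R\ge12$ and $0<\varepsilon\le1/20$. Consider one of the following input classes, and an integer $p\ge1$ in the stated range:*

- *convex polytopes, or ellipsoids, with $p\le R/(192\varepsilon)$;*
- *balls, with $p\le\sqrt{R/\varepsilon}/32$;*
- *points, with $p\le1/(12\sqrt\varepsilon)$.*

*Let $N\ge2$ be an integer and let $d\ge1024p^4\ln N$. Suppose that a randomized $p$-pass algorithm returns a number in $[r^*,(1+\varepsilon)r^*]$ with probability at least $2/3$ on every stream of at most $3N^p$ such objects in $\mathbb R^d$ with $D/r^*\le R$. Then it uses at least $N/(144p^2)$ bits.*

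For $d\ge1024p^4$, this gives $2^{\Omega(d/p^4)}/(144p^2)$ bits. In terms of the stream length, it gives $\Omega(n^{1/p}/p^2)$ bits in dimension $O(p^3\log n)$.

The proof encodes a communication game by unit vectors, and then places an object at each vector. For one pass, the game is the indexing problem, which Agarwal and Sharathkumar [1] encode by nearly orthogonal vectors. Dividing the links of a chain alternately between two parties also underlies the lower bounds of Arjevani and Shamir [3] for a restricted class of distributed algorithms.

### 2.1 The game

Take the complete $N$-ary tree with levels $0,\dots,k$. Each internal node points to one of its children, and each leaf holds a bit. One player knows the even levels and the other knows the odd levels. The pointers lead from the root to a leaf $\lambda^*$, whose bit is the *answer*.

The players alternately send $k$ messages of $S$ bits each, starting with the player who does not know the root. The player whose turn comes next then announces the answer. The following bound is the standard round elimination argument [11, 13], included for completeness.

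**Lemma 2.** *If all pointers and bits are independent and uniform, every protocol succeeds with probability at most $1/2+k\sqrt{S/N}$.*

*Proof.* For $k=0$, the announcing player knows nothing about the bit. Let $k\ge1$. By averaging, we may assume that the protocol is deterministic.

The first speaker holds independent inputs $X_1,\dots,X_N$, one for each subtree of the root. The other player holds the root pointer $i$ and inputs $Y_1,\dots,Y_N$, all independent of the $X_j$. The first message $M$ satisfies $\sum_j I(X_j;M)\le S$. By the inequalities of Pinsker and Jensen, the total variation distance between the law of $(X_j,M)$ and the product of its marginals is at most $\sqrt{S/N}$ on average over $j$.

Given an instance of depth $k-1$, the players draw $i$ and $M$ from their marginal laws with shared randomness, and use the given instance as $(X_i,Y_i)$. The first speaker draws the other $X_j$ conditionally on $X_i$ and $M$, or arbitrarily if the condition has probability zero. The other player draws the remaining $Y_j$ uniformly. They then run the protocol from its second message.

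This is a protocol of the required form for depth $k-1$, and its success probability is smaller by at most $\sqrt{S/N}$. Induction completes the proof. ∎

### 2.2 From pointers to vectors

Set $k=2p-1$. Bob knows the even levels. Alice knows the odd levels, which include the leaves, and she speaks first. Let $m=\lceil64k^3\ln N\rceil$, so that $2pm\le d$. Let $Q$ be the cube $[-1,1]^{2pm}/\sqrt{2pm}$ in the first $2pm$ coordinates of $\mathbb R^d$. Its vertices are unit vectors.

**Lemma 3.** *There is a fixed vertex $e$ of $Q$, and each player can form a list of vertices of $Q$ without communication, such that the lists have at most $N^p+N^{p-1}$ entries in total and the following holds.*

1. *If the answer is $1$, then two listed vectors are antipodal.*
2. *If the answer is $0$, then some $x\in Q$ satisfies $|\langle e,x\rangle|\le\frac3{8p}$ and*
$$\frac1{8p}\le\langle c,x\rangle\le\frac3{8p}\qquad\text{for every listed }c.$$

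*Proof.* Draw $N^k$ independent uniform vectors from $\{\pm1\}^m$. By Hoeffding's inequality, the probability that some pair has inner product above $m/(4k)$ in absolute value is less than $N^{2k}\exp(-m/(32k^2))\le1$. We can therefore fix a sign vector $\sigma_\nu$ for every node $\nu$ such that
$$|\langle\sigma_\nu,\sigma_{\nu'}\rangle|\le \frac m{4k}$$
for distinct nodes on the same level.

For a leaf $\lambda$, let $\lambda_l$ be its ancestor on level $l$. Define
$$c_\lambda=\frac1{\sqrt{2pm}}\bigoplus_{l=0}^k(-1)^l\sigma_{\lambda_l},
\qquad
x=\frac1{\sqrt{2pm}}\Big(\tfrac12\sigma_{\lambda^*_0}\oplus\bigoplus_{l=1}^k\sigma_{\lambda^*_l}\Big).$$
Let $j$ be the last level on which the paths to $\lambda$ and $\lambda^*$ agree. The levels up to $j$ contribute $\frac12+\sum_{l=1}^j(-1)^l=(-1)^j/2$ to $2p\langle c_\lambda,x\rangle$. The remaining levels contribute at most $1/4$ in absolute value. Hence
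$$\frac1{8p}\le(-1)^j\langle c_\lambda,x\rangle\le\frac3{8p}.\tag{1}$$

Alice lists $c_\lambda$ for every leaf $\lambda$ that holds the bit $1$ and whose path obeys all her pointers. There are at most $N^p$ such leaves. Bob lists $-c_\lambda$ for each of the $N^{p-1}$ leaves whose path obeys all his pointers. Let $e=c_\lambda$ for any one fixed leaf.

If the answer is $1$, both $c_{\lambda^*}$ and $-c_{\lambda^*}$ are listed.

Suppose the answer is $0$. The path to any leaf of Alice must depart from the true path, and it can do so only at a node of Bob. So $j$ is even for her leaves. The path to a leaf of Bob either departs at a node of Alice or is the true path, in which case $j=k$. So $j$ is odd for his leaves. The second claim now follows from (1). ∎

### 2.3 From vectors to objects

*Proof of Theorem 1.* Let $h=(R-4)/8$, so that $h\ge R/12\ge1$. For a vertex $c$ of $Q$, define $K(c)$ according to the input class:

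- for polytopes, $K(c)=\{v\in2hQ:\langle c,v\rangle\ge0\}$;
- for ellipsoids, $K(c)$ has center $\varepsilon c$, semi-axis $\varepsilon$ along $c$, and semi-axes $h$ orthogonal to $c$;
- for balls, $K(c)=B(hc,h)$.

For points, we use the construction for balls with $h=0$ instead. In every case, $K(c)$ lies in $B(0,2h)$ and in the halfspace $\langle c,\cdot\rangle\ge0$.

The stream consists of the objects $c+K(c)$ for Alice's vectors, then those for Bob's vectors, and finally the two objects $\frac12c+K(c)$ for $c=\pm e$. It has at most $3N^p$ objects. The last two are at distance at least $1$ from each other, so $r^*\ge1/2$. Also $D\le2+4h$, and therefore $D/r^*\le4+8h\le R$.

If the answer is $1$, two objects lie in halfspaces at distance $2$ from each other. Thus $r^*\ge1$.

If the answer is $0$, we claim that $r^*\le1-\varepsilon$. Take $x$ from Lemma 3, and put $\tau=16p\varepsilon$ and $y=\tau x$. Consider an object $sc+K(c)$, and let $b=\langle c,y\rangle$. Then either
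$$s=1\ \text{ and }\ 2\varepsilon\le b\le6\varepsilon,\qquad\text{or}\qquad s=\tfrac12\ \text{ and }\ |b|\le6\varepsilon.$$

*Polytopes and ellipsoids.* The bound on $p$ gives $\tau\le h$. The vector $w=y-bc$ is orthogonal to $c$, has norm at most $h$, and lies in $2hQ$. So $K(c)$ contains $w$ in the polytope case and $w+\varepsilon c$ in the ellipsoid case. The distance from $y$ to the object is therefore at most $s-b+\varepsilon$, which is at most $\max\{1-\varepsilon,\frac12+7\varepsilon\}=1-\varepsilon$.

*Balls and points.* The bound on $p$ gives $\tau^2\le2\varepsilon(1+h)$. We have
$$\|y-(s+h)c\|-h\le\sqrt{(s+h)^2-2(s+h)b+\tau^2}-h\le s-b+\frac{\tau^2}{2(s+h)}.$$
This is at most $\max\{1-\varepsilon,\frac12+8\varepsilon\}=1-\varepsilon$, which proves the claim.

Since $(1+\varepsilon)(1-\varepsilon)<1$, a correct output of the algorithm determines the answer. The players simulate $p$ passes by exchanging the memory contents $2p-1=k$ times. If the memory has $S$ bits, Lemma 2 gives $k\sqrt{S/N}\ge1/6$. Hence $S\ge N/(144p^2)$. ∎

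## 3 Algorithms

Smoothing and acceleration [12, 2] reduce the number of iterations for problems of this kind, but they introduce factors that grow with $\log n$. On the streams of Section 2, $\log n$ is at least of the order of the number of passes, so those bounds do not show that Theorem 1 is tight. We give algorithms whose pass counts do not depend on $n$.

The algorithms access the current object by asking for its nearest point to a given point. A word holds a real number or a position in the stream. Local computations, such as projecting onto a stored polyhedron or finding its Gaussian centroid, are exact and are not charged.

**Theorem 4.** *Let $R\ge2$ and $0<\varepsilon\le1/2$. Put $\kappa=R/\varepsilon$ for arbitrary compact convex objects, and $\kappa=\sqrt{R/\varepsilon}$ for balls and points. On every stream with $D/r^*\le R$, a ball of radius at most $(1+\varepsilon)r^*$ that intersects all objects can be found deterministically*

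1. *in $O(\kappa)$ passes with $\kappa^{O(\kappa)}d$ words, or*
2. *in $O(\kappa\log^3\kappa)$ passes with $\kappa^{O(1)}d$ words.*

### 3.1 Chasing a stream

We first treat a feasibility problem. The stream consists of closed convex sets $K_1,\dots,K_n$ with an unknown common point $x^*\in B(0,1)$. The *error* of a point $x$ is $\max_i\operatorname{dist}(x,K_i)$.

We repeatedly use one fact. If $y$ is the point of a closed convex set $P$ nearest to $z$, then
$$\|v-y\|^2\le\|v-z\|^2-\|y-z\|^2\qquad\text{for all }v\in P.\tag{2}$$

Fix $\eta>0$. A *chase* has a base $z$, a radius $\rho$, and a polyhedral region $P$. Its *position* $y$ is always the point of $P$ nearest to $z$. On reading $K_i$, it repeats the following step as long as $\operatorname{dist}(y,K_i)>2\eta$. It finds the point $q\in K_i$ nearest to $y$, and intersects $P$ with the *cut*
$$\{v:\langle y-q,v-q\rangle\le\eta\|y-q\|\}.$$
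The chase *fails*, and stops, as soon as $P$ misses $B(z,\rho)$.

Every cut contains $B(x^*,\eta)$ and is farther than $\eta$ from $y$. By (2), each cut that does not cause failure increases $\|y-z\|^2$ by more than $\eta^2$. So a successful chase makes fewer than $\rho^2/\eta^2$ cuts, and a failed chase exceeds this bound by at most one. This is the usual progress argument for coresets [5].

A successful chase visits a point near every $K_i$, but different sets get different points. Both algorithms reconcile these points by averaging over passes. Suppose that for $t=1,\dots,T$ we have a point $z_t$ and points $y_{t,i}$ within $2\eta$ of $K_i$. By convexity of the distance to $K_i$,
$$\operatorname{dist}\Big(\frac1T\sum_tz_t,\ K_i\Big)\le2\eta+\frac1T\Big\|\sum_t(y_{t,i}-z_t)\Big\|.\tag{3}$$
It remains to keep the last sum short for all $i$ at once.

### 3.2 The optimal number of passes

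**Lemma 5.** *For every integer $T\ge2$, a point of error at most $4/T$ can be found in $T$ passes with $T^{O(T)}d$ words.*

*Proof.* Let $\eta=1/T$ and $z_0=0$. We maintain the sums
$$u_{t,i}=\sum_{s\le t}(y_{s,i}-z_s)$$
as a piecewise constant function of $i$. Initially there is a single interval, with value $0$.

In pass $t$, consider each interval, with its value $u$, and each $\theta\in\frac1T\mathbb Z\cap[-2,2]$. Run a chase on the sets of that interval with base $z_{t-1}$, radius $1$, and initial region
$$\{v:\langle u,v-z_{t-1}\rangle\le\theta\}.$$
After the pass, let $z_t$ be the projection of $z_{t-1}$ onto the intersection of all cuts made in the pass, including those of failed chases. Put $\delta_t=\|z_t-z_{t-1}\|$. The intersection contains $x^*$, so (2) gives $\delta_t^2\le\|x^*-z_{t-1}\|^2-\|x^*-z_t\|^2$. Hence $\sum_{s\le t}\delta_s^2\le1$.

We choose the points $y_{t,i}$ so that
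$$\|u_{t,i}\|^2\le\frac{2t}T+\sum_{s\le t}\delta_s^2\le3.\tag{4}$$
Assume this for $t-1$, and fix an interval with value $u$. Since $|\langle u,z_t-z_{t-1}\rangle|\le\sqrt3$, one of the values $\theta$ satisfies
$$0\le\theta-\langle u,z_t-z_{t-1}\rangle\le1/T.$$
The region of the corresponding chase contains $z_t$ throughout, so this chase succeeded. Let $y_{t,i}$ be its position after processing $K_i$. The initial region gives $\langle u,y_{t,i}-z_t\rangle\le1/T$, and (2) gives $\|y_{t,i}-z_t\|\le\delta_t$. Expanding $\|u+y_{t,i}-z_t\|^2$ proves (4).

By (3), the average of $z_1,\dots,z_T$ has error at most $(2+\sqrt3)/T$. Each pass splits an interval into at most $T^2$ parts. Each interval needs $4T+1$ chases with $O(T^2)$ cuts each, which gives the memory bound. ∎

### 3.3 Polynomial memory

The second algorithm forbids the chase to move in directions that earlier chases have used heavily. It selects these directions by a threshold rule from online principal component analysis [8]. It chooses the base of each chase by the center-of-gravity method [9], applied to a Gaussian measure. We need two known facts.

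- *Grünbaum's inequality for log-concave densities* [10]. A closed halfspace that contains the centroid of a log-concave probability density has probability at least $1/\mathrm e$.
- *Šidák's inequality* [14]. Under a centered Gaussian measure, the measure of a finite intersection of origin-symmetric slabs is at least the product of their measures.

**Lemma 6.** *Let $T\ge2$ be a power of two and let $\ell=1+\log_2T$. A point of error at most $(\ell^2+2)/T$ can be found in $O(T\log T)$ passes with $O(T^2d)$ words.*

*Proof.* Put $\eta=1/T$ and $\delta=1/\sqrt T$. Let $\mu$ be the centered Gaussian measure with covariance $(\delta/2)^2I$. We maintain a polyhedron $C$, initially $\mathbb R^d$, and a subspace $V$, initially $\{0\}$. Write $\Pi$ for the orthogonal projection onto $V^\perp$.

In each pass, let $z$ be the centroid of $\mu$ restricted to $C$. Run one chase with base $z$, radius $\delta$, and initial region $z+V^\perp$. Stop after $T$ successful passes, and return the average of their bases $z_1,\dots,z_T$. The updates are as follows.

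*After a failure.* The intersection of the cuts of this pass contains $B(x^*,\eta)$ and misses the disc $(z+V^\perp)\cap B(z,\delta)$. Separating the intersection from the disc gives a unit vector $a$ with
$$\langle a,x^*-z\rangle\ge\eta+\delta\|\Pi a\|.\tag{5}$$
Intersect $C$ with $\{v:\langle a,v-z\rangle\ge0\}$. Inequality (5) remains true when $V$ grows later.

*After the $t$-th success.* The chase made fewer than $T$ cuts. Write its successive positions as $z_t+w_0,\dots,z_t+w_T$, with $w_0=0$, repeating the last position as necessary. Let $A_t$ be the matrix with one column $w_{j'}-w_j$ for each dyadic interval $(j,j']\subseteq(0,T]$ of integer length.

There are $\ell$ interval lengths. By (2), $\|w_{j'}-w_j\|^2\le\|w_{j'}\|^2-\|w_j\|^2$, and these bounds telescope for each length. Thus the Frobenius norm satisfies
$$\|A_t\|_F^2\le\ell\delta^2.\tag{6}$$
Moreover, each $w_j$ is a sum of at most $\ell$ distinct columns of $A_t$.

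While some unit vector $v\perp V$ has $\sum_{s\le t}\|A_s^\top v\|^2>\ell\delta^2$, add $v$ to $V$. All vectors added so far are orthonormal, so (6) implies $\dim V\le t\le T$. Let $\Pi_t$ be the projection after this update. In the spectral norm,
$$\|\Pi_t[A_1\ \cdots\ A_t]\|\le\sqrt\ell\,\delta,\qquad\text{and}\qquad\Pi_tA_s=A_s\ \text{ for }s>t.\tag{7}$$

*The number of passes.* Consider any moment at which $F$ passes have failed. Grünbaum's inequality, applied to the discarded halfspaces, gives $\mu(C)\le(1-1/\mathrm e)^F$.

For a lower bound, use the current $\Pi$. Let $E$ be the set of vectors $g$ such that
$$\|g-\Pi g\|\le\eta,\qquad\text{and}\qquad|\langle a,\Pi g\rangle|\le\delta\|\Pi a\|\ \text{ for all $F$ vectors }a.$$
By (5), $x^*+E\subseteq C$. Under $\mu$, the components $g-\Pi g$ and $\Pi g$ are independent.

The first condition holds if each of the at most $T$ coordinates of $g$ in an orthonormal basis of $V$ has absolute value at most $\eta/\sqrt T$. This is $2/T$ standard deviations, so each coordinate complies with probability at least $1/(3T)$. Each of the other conditions allows two standard deviations and has probability at least $0.95$. Šidák's inequality now gives $\mu(E)\ge(3T)^{-T}\,0.95^F$. Since $E=-E$,
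$$\mu(x^*+E)=\mathrm e^{-2T\|x^*\|^2}\int_E\cosh\big(4T\langle x^*,g\rangle\big)\,d\mu(g)\ge\mathrm e^{-2T}\mu(E).$$
As $0.95>1.5(1-1/\mathrm e)$, the two bounds on $\mu(C)$ yield $1.5^F\le(3\mathrm e^2T)^T$. Hence $F=O(T\log T)$.

*The error.* We claim that any $2^j$ consecutive matrices $A_t$, placed side by side, have spectral norm at most $(j+1)\sqrt\ell\,\delta$. For $j=0$ this follows from (6). Otherwise, split the matrices into halves $G$ and $H$, where $G$ ends with $A_t$, and write
$$[G\ \ H]=[(I-\Pi_t)G\ \ H]+[\Pi_tG\ \ 0].$$
By (7), the two blocks of the first term have orthogonal ranges, so its norm is at most $\max\{\|G\|,\|H\|\}$. The second term has norm at most $\sqrt\ell\,\delta$. The claim follows by induction. In particular, $A=[A_1\ \cdots\ A_T]$ satisfies $\|A\|\le\ell^{3/2}\delta$.

Let $y_{t,i}$ be the position of the $t$-th successful chase after processing $K_i$. Then $\sum_t(y_{t,i}-z_t)=A\xi$ for a $0/1$ vector $\xi$ with at most $T\ell$ ones. This sum has norm at most $\ell^{3/2}\delta\sqrt{T\ell}=\ell^2$, and (3) gives the stated error. The stored columns, cuts and halfspaces amount to $O(T^2)$ vectors. ∎

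### 3.4 From feasibility to SIB

*Proof of Theorem 4.* After translation and scaling, Lemmas 5 and 6 have the following form. Given a point within distance $L$ of a common point of the sets, and given $\gamma\le1/2$, they find a point of error at most $\gamma L$. They take $O(1/\gamma)$ and $O(\gamma^{-1}\log^3(1/\gamma))$ passes, respectively.

Let $x^*$ be an optimal center in the convex hull of the input. One exists because projecting onto the hull does not increase $f$. In a first pass, pick $x_0\in\Omega_1$ and compute $f(x_0)$. Then $\|x_0-x^*\|\le D$ and $r^*\le f(x_0)\le D\le Rr^*$. So one of $O(\varepsilon^{-1}\log R)$ guesses $r=f(x_0)(1+\varepsilon/16)^{-j}$ satisfies
$$r^*\le r\le(1+\varepsilon/16)r^*.$$

We run all guesses in parallel, with $K_i=\Omega_i+B(0,r)$. A run is abandoned if one of its steps is undefined, or if it exceeds the resources allowed for a correct guess. A last pass evaluates $f$ at all the outputs, and we return the best ball $B(x,f(x))$. It suffices to analyze a correct guess, for which $x^*$ lies in every $K_i$.

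*Arbitrary objects.* Start from $x_0$, with $L=Rr$ and $\gamma=\varepsilon/(2R)$. The output satisfies $f(x)\le(1+\varepsilon/2)r\le(1+\varepsilon)r^*$.

*Balls and points.* Suppose that $f(x)\le r^*+g$, where $0\le g\le Rr$. Some input ball at distance exactly $r^*$ from $x^*$ has a center $c$ with $\langle x-x^*,x^*-c\rangle\ge0$. Otherwise, a small move from $x^*$ toward $x$ would decrease $f$. With $s=\|x^*-c\|\le D\le Rr$, we obtain
$$s^2+\|x-x^*\|^2\le\|x-c\|^2\le(s+g)^2,$$
and therefore
$$\|x-x^*\|^2\le3Rrg.\tag{8}$$

Put $g_j=4^{-j}Rr$. We compute points $x_j$ with $f(x_j)\le r^*+g_j$, and $x_0$ already qualifies. While $g_j>\varepsilon r/2$, solve the feasibility problem from $x_j$ with $L=2^{1-j}Rr$ and $\gamma=2^{-j}/16$. This value of $L$ is valid by (8). The output $x_{j+1}$ satisfies
$$f(x_{j+1})-r^*\le(r-r^*)+\gamma L\le\frac{\varepsilon r}{16}+\frac{g_j}8\le g_{j+1}.$$
At termination, $f(x_j)\le r^*+\varepsilon r/2\le(1+\varepsilon)r^*$. The values $1/\gamma$ form a geometric sequence with sum $O(\sqrt{R/\varepsilon})$, which gives the pass bounds.

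In both cases there are $\kappa^{O(1)}$ guesses, so the memory bounds follow from the two lemmas. ∎

The comparison with Theorem 1 does not rely on the infinite precision of words. The state of either algorithm is determined by the first object, the objects that caused cuts or attain the current maxima in evaluations of $f$, and their places in the stream. Storing these objects instead gives the same memory bounds in bits, with $d$ replaced by $\log n$ plus the description length of one object. Once the parameters are fixed, each object in Section 2 is described by at most $d+1$ bits.

Two questions remain open here: whether the factor $\log^3\kappa$ can be removed while the memory stays polynomial, and where axis-aligned boxes fall between the lower bound for points and the upper bound for general objects.

## References

1. P. K. Agarwal and R. Sharathkumar. Streaming algorithms for extent problems in high dimensions. *Algorithmica*, 72, 2015.
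2. Z. Allen-Zhu, Z. Liao, and Y. Yuan. Optimization algorithms for faster computational geometry. In *ICALP*, 2016.
3. Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In *NIPS*, 2015.
4. S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. In *PODS*, 2019.
5. M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. In *SODA*, 2003.
6. N. E. Çekirge, W. Gay, and D. P. Woodruff. Multipass linear sketches for geometric LP-type problems. arXiv:2507.11484, 2025.
7. T. M. Chan and V. Pathak. Streaming and dynamic algorithms for minimum enclosing balls in high dimensions. *Computational Geometry*, 47(2), 2014.
8. Z. Karnin and E. Liberty. Online PCA with spectral bounds. In *COLT*, 2015.
9. A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 6, 1965.
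10. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3), 2007.
11. P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57(1), 1998.
12. Yu. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103, 2005.
13. P. Sen and S. Venkatesh. Lower bounds for predecessor searching in the cell probe model. *Journal of Computer and System Sciences*, 74(3), 2008.
14. Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62, 1967.
15. W. Son and P. Afshani. Streaming algorithms for smallest intersecting ball of disjoint balls. In *TAMC*, 2015.
16. J. Zheng and T.-S. Tan. Approximation algorithms for smallest intersecting balls. arXiv:2406.11369, 2024.
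17. J. Zheng and T.-S. Tan. Smallest intersecting and enclosing balls. arXiv:2504.18178, 2025.
18. *Minimum enclosing balls in high dimensions: Optimal approximation across models.* arXiv:2612.12054, 2026.
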